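# Exact Asymptotic Uplink Cost of Nonconvex Federated Regression with High-dimensional Gaussian Features

Claude

*Autonomous unpublished manuscript*

***Abstract*—Shi and Eryilmaz proposed subspace methods that shorten uplink messages in federated learning (FL), and tested them on regression with the nonconvex Tukey loss. We determine the least uplink communication with which any interactive protocol can reach given training losses in such problems. We assume a free downlink, a fixed number $n$ of devices, and $N\to\infty$ samples with standard Gaussian features in dimension $d\gg N$. Labels are integrable and independent of the features; a planted Gaussian parameter is also allowed if $d\gg N^2$. The loss is nonnegative, Lipschitz and tends to its supremum at infinity, but need not be convex. The achievable rates and losses are described exactly by a control problem in which the devices share the clock of a scalar Brownian motion. A subspace method approaches every achievable point in a bounded number of rounds. For convex losses, $n$ identical devices need exactly $n$ times the bits of one device holding all the data. For the Tukey loss with cutoff $c\to0$ and nonzero labels of finite variance, this law fails: average loss $1-k/n$, for an integer $0<k<n$, costs $(1+o(1))(k^2N/n)\log_2(1/c)$ bits, and equal device budgets cost $n/k$ times as much.**

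***Index Terms*—Federated Learning, Communication Lower Bounds, Subspace Methods, Robust Regression**

## I. Introduction

In wireless federated learning (FL), a server trains a model on data held by devices that can receive much faster than they can transmit. When the model is large, the uplink determines the training time.

Shi and Eryilmaz [1] address this with two methods, FL-SSGD and FL-SSVRG, in which the server draws a random matrix $P$ and a device returns $P^T$ times a gradient. They study how to divide the uplink under time sharing and channel sharing, and test the methods on robust regression with Gaussian features and the Tukey loss. Their guarantees remain proportional to the dimension $d$. For example, the constant $\gamma$ in [1, Theorem 2] is at most $l/(4dL)$, where $l$ is the subspace dimension and $L$ is the smoothness constant. That theorem therefore certifies squared gradient norm $\varepsilon$ only after each device has sent $4dL(f(x_0)-f^*)/\varepsilon$ numbers on average.

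We ask how little uplink time any method can use on this regression problem, and how the uplink should then be divided. Under Assumptions 1–3 below, our contributions are the following.

- In Section III we give a method, *Subspace Column Selection for Federated Learning (FL-SCS)*. When $d/N\to\infty$, it approaches every point of an explicit region $\mathcal R$ of rates and training losses, using $O(N)$ bits for $N$ samples.
- In Section IV we prove the main result: asymptotically, no protocol can leave $\mathcal R$, in any dimension. Messages may be arbitrary functions of the local data, and there is no separate limit on the number of rounds.
- In Section V we solve the allocation problems for convex losses with a common label law and target, and for the Tukey loss with a small cutoff. In the second case, identical devices should receive very unequal shares.

### A. Related Works

*1) Subspace Methods:* The methods of [1] build on stochastic subspace descent [2]. MARINA [3] combines compression with recursive variance reduction, and its guarantee is still proportional to $d$. CORE [4] uses shared Gaussian directions and obtains bounds in terms of the trace of the Hessian. The method of [5] assigns directions to devices according to bandwidth. Our selection rule comes from successive encoding of sparse regression codes [6], which concerns one encoder and squared error.

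*2) Communication Lower Bounds:* Nonconvex lower bounds such as [7] restrict both the algorithm and the compressor. Bounds for unrestricted protocols [8], [9] treat worst-case convex problems and are stated in terms of $d$. One-way protocols for linear prediction are studied in [10]. None of these works gives the leading constant for our problem.

*3) Techniques:* We adapt the idea of cleaning a protocol by extra messages, and then following martingales of posterior means, from Girish, Sinha, Tal and Wu [11]. Our subspaces are chosen by an entropy increment argument, as in [12]. Stochastic control was used in [13] to describe projections of Gaussian data that efficient centralized algorithms can find. The representation of entropy by drifts, and the device of averaging drifts, are from [14], [15].

### B. Notational Convention

We write $\nu(\phi)=\int\phi\,d\nu$ and $\|\nu-\nu'\|_1=\sup_{|\phi|\le1}|\nu(\phi)-\nu'(\phi)|$. Relative entropy $\mathrm{KL}$ is in nats, and $\mathcal W_1$ is the Wasserstein-1 distance. The projection of a vector $\alpha$ on a subspace $U$ is $\alpha_U$. The symbols $o_P$ and $O_P$ refer to limits in probability as $N\to\infty$.

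## II. Problem Formulation

Device $i\in\{1,\dots,n\}$ holds $m_i$ samples $(\beta_{i,j},\alpha_{i,j})\in\mathbb R\times\mathbb R^d$. Its training loss is

$$f_i(x)=\frac1{m_i}\sum_{j=1}^{m_i}\rho\big(\beta_{i,j}-\langle\alpha_{i,j},x\rangle\big).$$

Let $N=\sum_im_i$. Let $A_i$ be the matrix with rows $\alpha_{i,j}^T$, and let $A$ stack all the $A_i$.

**Assumption 1.** *The number $n$ and the ratios $m_i/N>0$ are fixed, and $N\to\infty$.*

**Assumption 2.** *All features and labels are independent, with $\alpha_{i,j}\sim\mathcal N(0,\mathbf I_d)$ and $\beta_{i,j}\sim\pi_i$. Each $\pi_i$ is fixed and has a finite first moment.*

**Assumption 3.** *The function $\rho\ge0$ is Lipschitz, and $\rho(t)\to\sup\rho\in[0,\infty]$ as $|t|\to\infty$.*

This covers the absolute, Huber and Cauchy losses, and the Tukey loss $\rho_c(t)=1-(1-t^2/c^2)_+^3$. In Sections III and IV we scale $\rho$ to be 1-Lipschitz. We will use the standard fact [17] that, in operator norm,

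$$\|AA^T/d-\mathbf I_N\|=o_P(1)\quad\text{if }d/N\to\infty.\tag{1}$$

A *protocol* proceeds one bit at a time. The server uses the transcript to choose a device, and that device sends a bit computed from its data and the transcript. Public and private randomness are allowed, and the downlink is free. At the end the server outputs $\hat x\in\mathbb R^d$. We write $b_i$ for the possibly random number of bits sent by Device $i$. The methods of [1], with finitely many bits per number, are protocols in this sense.

**Remark 1.**

- *The labels in [1] equal $\langle x^\natural,\alpha_{i,j}\rangle$ plus independent noise. Suppose that $x^\natural\sim\mathcal N(0,s^2\mathbf I_d/d)$. Given $A$, the vector $Ax^\natural$ has law $\mathcal N(0,s^2AA^T/d)$, and $\mathbb E\|AA^T/d-\mathbf I_N\|_F^2=N(N+1)/d$. If $d/N^2\to\infty$, this model is therefore within $o(1)$ in total variation of Assumption 2, and our results apply to it.*
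- *We measure training loss because stationarity is free for the Tukey loss: at a sufficiently distant point, all residuals exceed the cutoff with high probability. Stationarity for the Huber loss is covered. Indeed, by (1), $f=\sum_iw_if_i$ satisfies $\|\nabla f\|^2=(1+o_P(1))\,d\sum_i(w_i^2/m_i)\tilde f_i$ uniformly in $x$. Here $\tilde f_i$ is the training loss for $(\rho')^2=\min(t^2,c^2)$, which is nonconvex and satisfies Assumption 3.*

The answer involves only one sample per device. Let $\beta\sim\pi_i$, a uniform seed $\omega\in[0,1]$ and a scalar Brownian motion $W$ be independent.

**Definition 1.** *A plan consists of a horizon $Q\ge0$, piecewise constant shares $\lambda_i(t)\ge0$ with $\sum_i\lambda_i(t)=1$, and square-integrable controls $v_i$ that are progressively measurable for the filtration $\sigma(\beta,\omega,W_s:s\le t)$. Its endpoints, rates and losses are*

$$X_i=W_Q+\int_0^Q\sqrt{\lambda_i}\,v_i\,dt,\qquad R_i=\frac1{2\ln2}\,\mathbb E\int_0^Qv_i^2\,dt,\qquad D_i=\mathbb E\rho(\beta-X_i).$$

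*The region $\mathcal R\subset\mathbb R^{2n}$ is the closure of the set of vectors that are coordinatewise at least $(R,D)$ for some plan.*

Here $X_i$ models the prediction on a typical sample, and time is the squared norm of the model. We call $R_i\ln2$ the *energy* of $v_i$.

We need two known facts about a law $\mu$ on $\mathbb R$ with $h=\mathrm{KL}(\mu\|\mathcal N(0,1))<\infty$.

- **(F1)** [14], [15] There is a drift $v$ adapted to $W$ with $W_1+\int_0^1v\,dt\sim\mu$ and $\frac12\mathbb E\int_0^1v^2dt=h$. (Föllmer's drift is locally Lipschitz in space for $t<1$, so his weak solution is strong.)
- **(F2)** [16] If $Z\sim\mu$ is the increasing image of $g\sim\mathcal N(0,1)$, then $\mathbb E(Z-g)^2\le2h$. In particular $(\mathbb EZ)^2\le2h$. This coupling also attains $\mathcal W_1$.

## III. An Optimal Subspace Method: FL-SCS

As in [1], the server supplies random matrices $P$, and a device computes $P^Th$ for a weighted sum $h$ of its features. The device then sends only the index of the largest entry. Let $\mu_l$ be the expected maximum of $2^l$ independent standard normal variables, so that $\mu_l^2/l\to2\ln2$.

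**Algorithm 1** FL-SCS

1. **Input:** index length $l$; for $k\le K$, step sizes $\eta_k$, shares $\lambda_{k,i}$, weight functions $a_{k,i}$ and counts $q_{k,i}$. Set $x_0=0$. Each sample receives an independent uniform seed $\omega_{i,j}$.
2. **For $k=1,\dots,K$, do steps 3–5.**
3. **Server:** Send Device $i$ a list of $q_{k,i}$ independent $d\times2^l$ matrices with independent $\mathcal N(0,1/d)$ entries.
4. **Device $i$:** Form $a\in\mathbb R^{m_i}$ with entries $a_{k,i}(\beta_{i,j},\omega_{i,j},\langle\alpha_{i,j},y_1\rangle,\dots,\langle\alpha_{i,j},y_{k-1}\rangle)$, and set $h_i=A_i^Ta$. For each matrix $P$, send the first index at which $P^Th_i$ is largest.
5. **Server:** Let $p_{k,i}$ be the sum of the columns selected by Device $i$, divided by $\sqrt{q_{k,i}}$. Broadcast $y_k=\sum_i\sqrt{\lambda_{k,i}}\,p_{k,i}$ and set $x_k=x_{k-1}+\eta_ky_k$.

**Theorem 1.** *Let Assumptions 1–3 hold and let $d/N\to\infty$. For every $(R,D)\in\mathcal R$ and $\epsilon>0$, the input of Algorithm 1 can be chosen, with $K$ and $l$ independent of $N$ and $d$, so that with probability tending to one*

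$$b_i\le m_i(R_i+\epsilon)\quad\text{and}\quad f_i(x_K)\le D_i+\epsilon\quad\text{for all }i.$$

*Proof.* It suffices to treat the rates and losses of a plan. These are continuous in the controls for the $L^2$ norm. Elementary adapted processes are dense for this norm. Each of their values can in turn be approximated by a bounded Lipschitz function of $\beta$, $\omega$ and finitely many earlier values of $W$. Take a grid containing all these times and the break points of $\lambda$, with intervals of lengths $\eta_1^2,\dots,\eta_K^2$. We may then assume that

$$X_i=\sum_k\eta_kz_k,\qquad z_k=g_k+\sqrt{\lambda_{k,i}}\,a_{k,i},\qquad R_i=\frac1{2\ln2}\sum_k\mathbb Ea_{k,i}^2.\tag{2}$$

Here the $g_k$ are independent standard normal variables, and $a_{k,i}$ is a bounded Lipschitz function of $(\beta,\omega,g_1,\dots,g_{k-1})$. Solving (2) recursively for the $g_k$ makes it a bounded Lipschitz function of $(\beta,\omega,z_1,\dots,z_{k-1})$. Use these functions in Algorithm 1, with $q_{k,i}=1+\lfloor m_i\mathbb Ea_{k,i}^2/\mu_l^2\rfloor$. Then $b_i/m_i\to(2l\ln2/\mu_l^2)R_i$, which is below $R_i+\epsilon$ for large $l$.

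We claim that $Ay_1,\dots,Ay_K$ are within $o_P(\sqrt N)$ of ideal vectors whose entries follow (2), independently across samples. Suppose that this holds before round $k$. By the Lipschitz property, the vector $a$ of Device $i$ is within $o_P(\sqrt N)$ of its ideal counterpart. The law of large numbers gives $\|a\|=(m_i\mathbb Ea_{k,i}^2)^{1/2}+o_P(\sqrt N)$.

Selection affects only the component of a column along $h_i$. After introducing an auxiliary normal variable for that component, we can write

$$\sqrt d\,p_{k,i}=G_i+\zeta_i\frac{h_i}{\|h_i\|},\qquad\zeta_i=\mu_l\sqrt{q_{k,i}}+O_P(1)=\|a\|+o_P(\sqrt N).$$

The vectors $G_i\sim\mathcal N(0,\mathbf I_d)$ are independent of each other, the data and the past. The second term is omitted if $h_i=0$.

By (1), $A/\sqrt d$ maps the second term to the vector that equals $a$ on block $i$ and zero elsewhere, up to $o_P(\sqrt N)$. It maps $\sum_i\sqrt{\lambda_{k,i}}G_i$ to $(AA^T/d)^{1/2}g=g+o_P(\sqrt N)$, where $g\sim\mathcal N(0,\mathbf I_N)$ is independent of the data and the past. This proves the claim for round $k$.

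Since $\rho$ is Lipschitz, the claim and the law of large numbers give $f_i(x_K)=\mathbb E\rho(\beta-X_i)+o_P(1)$. □

## IV. A Matching Lower Bound for All Protocols

**Theorem 2.** *Let Assumptions 1–3 hold, with any dimension $d=d(N)$. For every constant $C_0$ and every sequence of protocols that send at most $C_0N$ bits, the distance from $\big((b_i/m_i)_i,(f_i(\hat x))_i\big)$ to $\mathcal R$ tends to zero in probability.*

The proof follows the server's posterior law of a random sample of each device. We show that different devices shift these laws in nearly orthogonal directions. The shares $\lambda_i$ record how the output is divided among those directions.

We may assume that the labels take finitely many values. Indeed, choose a finitely valued function $\beta'$ of $\beta$ with $\mathbb E|\beta-\beta'|\le\epsilon$ under each $\pi_i$. Replacing $\beta$ by $\beta'$ changes $f_i$ uniformly by at most $\epsilon+o_P(1)$. A device that knows $\beta'$ can privately resample $\beta$ and run the protocol. Finally, a plan for $\beta'$ is a plan for $\beta$ whose losses differ by at most $\epsilon$.

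We may also assume that the protocol is deterministic. A statement about all sequences of deterministic protocols holds uniformly over them, so it can be averaged over the randomness.

### A. Cleaning the Protocol

Let $\hat\nu_i$ be the empirical law of the samples of Device $i$. Its mean is $\nu_i^0=\pi_i\otimes\mathcal N(0,\mathbf I_d)$. Let $\nu_i^t$ be its conditional mean given the transcript at time $t$, and let $\nu_i$ be the final value. The datasets consistent with a transcript form a product $\mathcal A_1\times\dots\times\mathcal A_n$, and a bit from Device $i$ changes only $\mathcal A_i$. Thus $\nu_i^t$ is a martingale that moves only when Device $i$ speaks.

**Lemma 1.** *For a deterministic protocol of bounded length, let $H_i=\max_t\mathrm{KL}(\nu_i^t\|\nu_i^0)$. Then $\mathbb E\exp(m_iH_i-b_i\ln2)\le1$. For increasing stopping times $\tau_k$,*

$$\sum_k\mathbb E\|\nu_i^{\tau_k}-\nu_i^{\tau_{k-1}}\|_1^2\le2\,\mathbb EH_i.\tag{3}$$

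*Moreover, for every $t$ and every unit vector $e$,*

$$\nu_i^t(\langle e,\alpha\rangle^2)\le4H_i+2.\tag{4}$$

*Proof.* Let $\chi_i$ be the probability of the final set $\mathcal A_i$. At any time, the posterior law of the dataset has relative entropy at most $\ln(1/\chi_i)$. Superadditivity over samples and convexity give $m_iH_i\le\ln(1/\chi_i)$. Next,

$$\mathbb E\big[2^{-b_i}/\chi_i\big]=\sum2^{-b_i}\prod_{j\ne i}\chi_j\le1,$$

where the sum is over transcripts of positive probability. The inequality holds because each term is the probability of that transcript when Device $i$ is replaced by a fair coin.

By the martingale property, $\mathbb E\,\mathrm{KL}(\nu_i^{\tau_k}\|\nu_i^{\tau_{k-1}})$ is the increment of $\mathbb E\,\mathrm{KL}(\nu_i^{\tau_k}\|\nu_i^0)$. Summing and applying Pinsker's inequality gives (3). The inequality $\nu(\phi)\le\mathrm{KL}(\nu\|\nu_i^0)+\ln\nu_i^0(e^\phi)$ with $\phi=\langle e,\alpha\rangle^2/4$ gives (4). □

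Call Device $i$ *clean* if, given the current transcript,

$$\mathbb E\big|(\hat\nu_i-\nu_i^t)(\phi)\big|\le N^{-1/4}\quad\text{for every measurable }\phi\text{ with }|\phi|\le1.$$

For large $N$, all devices start clean. We modify the protocol as follows. After each original bit, and for as long as the speaker is not clean, it sends the sign of $(\hat\nu_i-\nu_i^t)(\phi)$ for a violating $\phi$ determined by the transcript. We abort, with output zero, once $\lceil N^{3/4}\rceil$ extra bits have been sent.

Revealing the sign of a centered variable $Y$ moves its conditional mean by $\mathbb E|Y|$ on average. Each extra bit therefore contributes at least $N^{-1/2}$, in conditional expectation, to the left side of (3). Lemma 1 and Jensen's inequality give $\mathbb EH_i=O(1)$ for the modified protocol. Hence the expected number of extra bits is $O(\sqrt N)$, and the probability of aborting is $o(1)$.

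From now on, $\nu_i^t$ and $H_i$ refer to the modified protocol, while $b_i$ counts original bits. By Lemma 1, with probability $1-o(1)$,

$$H_i\le(b_i\ln2)/m_i+o(1)\le H\quad\text{for all }i,\tag{5}$$

where $H$ is a constant. A *turn* is an original bit together with the extra bits after it. We let $t$ count turns, pad with empty turns to a fixed final time $t_*$, and write $\mathcal F_t$ for the transcript filtration.

**Lemma 2.** *Let $\tau\le\tau'$ be stopping times, and let $\phi,\psi$ be functions of $(\beta,\alpha)$ chosen on the basis of $\mathcal F_\tau$.*

*(a) If $\mathbb E\nu_i^\tau(\phi^2)=O(1)$, then $(\hat\nu_i-\nu_i^\tau)(\phi)$ and $(\nu_i^{\tau'}-\nu_i^\tau)(\phi)$ are $o_P(1)$.*

*(b) If $|\phi|,|\psi|\le1$ and $i\ne j$, then*

$$\big\langle(\nu_i^{\tau'}-\nu_i^\tau)(\phi\alpha),\,(\nu_j^{\tau'}-\nu_j^\tau)(\psi\alpha)\big\rangle=o_P(1).$$

*Proof.* (a) Unless the protocol has aborted, every device is clean at time $\tau$. Truncating $\phi$ at level $\Gamma$ gives

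$$\mathbb E|(\hat\nu_i-\nu_i^\tau)(\phi)|\le\Gamma\big(N^{-1/4}+2\Pr[\text{abort}]\big)+2\,\mathbb E\nu_i^\tau(\phi^2)/\Gamma.$$

Let $N\to\infty$ and then $\Gamma\to\infty$. The second variable is the conditional mean of the first given $\mathcal F_{\tau'}$, so it also tends to zero in $L^1$.

(b) For $\tau\le t\le\tau'$, put $u_t=(\nu_i^t-\nu_i^\tau)(\phi\alpha)$ and $w_t=(\nu_j^t-\nu_j^\tau)(\psi\alpha)$. By (4), these vector martingales have second moments $O(1)$. They never move in the same turn, so

$$\langle u_{\tau'},w_{\tau'}\rangle=\sum_t\langle u_{t-1},w_t-w_{t-1}\rangle+\sum_t\langle w_{t-1},u_t-u_{t-1}\rangle.$$

By symmetry it suffices to treat the first sum. Fix $\delta>0$ and put $\sigma_0=\tau$. Let $\sigma_{q+1}$ be the first time after $\sigma_q$ with $\|u_t-u_{\sigma_q}\|>\delta$, or $\tau'$ if there is none. The expected number of nonempty intervals is $O(1+\delta^{-2})$.

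On each interval, replace $u_{t-1}$ by $u_{\sigma_q}$. The total error is a martingale transform with second moment $O(\delta^2)$. What remains is $\sum_q\langle u_{\sigma_q},w_{\sigma_{q+1}}-w_{\sigma_q}\rangle$. Each nonzero term is $o_P(1)$, by (a) applied to $\psi\langle u_{\sigma_q}/\|u_{\sigma_q}\|,\alpha\rangle$ and by $\|u_{\sigma_q}\|=O_P(1)$. There are $O_P(1)$ terms. Letting $\delta\to0$ finishes the proof. □

### B. The Subspaces Hidden in a Protocol

**Lemma 3.** *For all $\gamma,\epsilon\in(0,1)$ there is an integer $J$ such that, for every $\theta\in(0,\gamma)$, the following objects exist with probability at least $1-\epsilon-o(1)$:*

- *subspaces $\{0\}=U_0\subseteq\dots\subseteq U_J$ with $\hat x\in U_J$, and devices $o_1,\dots,o_J$;*
- *successively finer finite partitions $\mathcal S_0,\dots,\mathcal S_J$ of the sample space, where $\mathcal S_0$ is the partition by label and the cell of $\mathcal S_k$ is a function of $(\beta,\alpha_{U_k})$.*

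*With $V_k=U_k\cap U_{k-1}^\perp$, they satisfy the following for every $k\ge1$ and every unit vector $e\in V_k$.*

*(i) For every $i$, $\langle e,\alpha\rangle$ is within $\theta$ in $L^1(\nu_i)$ of an $\mathcal S_k$-measurable function.*

*(ii) For $i\ne j$ and all $\mathcal S_{k-1}$-measurable $\phi,\psi$ bounded by one,*

$$|\langle\nu_i(\phi\alpha_{V_k}),\nu_j(\psi\alpha_{V_k})\rangle|\le\theta.$$

*(iii) For $i\ne o_k$, let $\mu_S$ be the $\nu_i$-law of $\langle e,\alpha\rangle$ given $S\in\mathcal S_{k-1}$. Then*

$$\sum_S\nu_i(S)\,\mathcal W_1(\mu_S,\mathcal N(0,1))\le C_1\sqrt\gamma,$$

*where $C_1$ depends only on $H$.*

*Proof.* Put $\tau_0=0$. Let $\tau_k$ be the first turn after $\tau_{k-1}$ with $\max_i\|\nu_i^t-\nu_i^{\tau_{k-1}}\|_1>\gamma$, or $t_*$ if there is none. By (3), $\Pr[\tau_J<t_*]=O(1/(J\gamma^2))$. Choose $J$ to make this at most $\epsilon$.

Let $o_k$ be the speaker of turn $\tau_k$, or any device if that turn is empty. No other device moves in this turn, so

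$$\|\nu_i^{\tau_k}-\nu_i^{\tau_{k-1}}\|_1\le\gamma\quad\text{for }i\ne o_k.\tag{6}$$

Let $h_i(\nu,U)$ be the relative entropy between the laws of $(\beta,\alpha_U)$ under $\nu$ and under $\nu_i^0$. Fix $\delta>0$, sufficiently small in terms of $\theta$ and $H$. At time $\tau_k$, construct $U_k$ and $\mathcal S_k$ in three steps.

1. Add to $U_{k-1}$ the vectors $\xi_i(\mathbf 1_S)$ for all $i$ and $S\in\mathcal S_{k-1}$, where $\xi_i(\phi)=(\nu_i^{\tau_k}-\nu_i^{\tau_{k-1}})(\phi\alpha)$. If $\tau_k=t_*$, also add $\hat x$.
2. While adding one direction increases $\sum_ih_i(\nu_i^{\tau_k},\cdot)$ by more than $\delta$, add it. Call the resulting subspace $U_k$.
3. Divide the ball of radius $2(4H+2)\dim U_k/\theta$ in $U_k$ into finitely many sets of diameter at most $\theta/2$. Refine $\mathcal S_{k-1}$ according to which of these sets, or the exterior, contains $\alpha_{U_k}$.

We work on the event that (5) holds and $\tau_J=t_*$. Step 2 then adds at most $nH/\delta$ directions. By induction, all dimensions and numbers of cells are bounded independently of $N$. Lemma 2 may therefore be applied simultaneously to all cells and to orthonormal bases of the subspaces.

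Step 2 and the chain rule give the following property, which also holds for $k=1$. For every unit $e\perp U_{k-1}$, under $\nu_i^{\tau_{k-1}}$,

$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\langle e,\alpha\rangle\mid\beta,\alpha_{U_{k-1}})\,\big\|\,\mathcal N(0,1)\big)\le\delta.\tag{7}$$

(i) Round $\alpha_{U_k}$ to a fixed point of its set in step 3, or to zero in the exterior. By (4), the mean rounding error is at most $\theta$ under every $\nu_i^t$.

(ii) We have

$$\nu_i(\phi\alpha_{V_k})=(\nu_i-\nu_i^{\tau_k})(\phi\alpha_{V_k})+\xi_i(\phi)_{V_k}+\nu_i^{\tau_{k-1}}(\phi\alpha_{V_k}).$$

The first term is $o_P(1)$ by Lemma 2(a). The vector $\xi_i(\phi)$ lies in $U_k$, and its projection on $U_{k-1}$ is $o_P(1)$ by the same lemma. The last term has norm at most $\sqrt{2\delta}$, by (7) and (F2).

Hence $\nu_i(\phi\alpha_{V_k})$, whose norm is at most $\sqrt{4H+2}$, is within $\sqrt{2\delta}+o_P(1)$ of $\xi_i(\phi)$. Lemma 2(b) gives $\langle\xi_i(\phi),\xi_j(\psi)\rangle=o_P(1)$. By linearity in the cell indicators, these estimates are uniform in $\phi$ and $\psi$. This proves (ii) for small $\delta$.

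(iii) By Kantorovich duality, it suffices to bound $\nu_i(\phi)$ when $\phi=\phi_S(\langle e,\alpha\rangle)$ on each cell $S\in\mathcal S_{k-1}$, with $\phi_S$ 1-Lipschitz and of Gaussian mean zero. Such functions satisfy $|\phi_S(z)|\le|z|+1$. Rounding as in (i) and applying Lemma 2(a) to the cells of $\mathcal S_k$ gives, uniformly,

$$\nu_i(\phi)\le\nu_i^{\tau_k}(\phi)+2\theta+o_P(1).$$

By (6), (7) and Pinsker's inequality, the $\nu_i^{\tau_k}$-law of $(S,\langle e,\alpha\rangle)$ is within $\gamma+\sqrt{2\delta}\le2\gamma$ of a product law with a standard normal second factor. Under that product law, $\phi$ has mean zero. Now (iii) follows from (4) and the Cauchy–Schwarz bound

$$|\mu(\phi)-\mu'(\phi)|^2\le\|\mu-\mu'\|_1\big(\mu(\phi^2)+\mu'(\phi^2)\big).\qquad\square$$

### C. From a Protocol to a Plan

*Proof of Theorem 2.* Fix $\epsilon>0$ and work on the event (5).

*Outputs of large norm.* By Assumption 3, there is $s>0$ with $\rho(t)\ge\max_i\pi_i(\rho)-\epsilon$ for $|t|>s$. Let $E=\{|\beta-\langle\alpha,\hat x\rangle|\le s\}$. If $\|\hat x\|>M>s$, then $\nu_i^0(E)\le s/M$. Data processing gives $\nu_i(E)\le(H+\ln2)/\ln(M/s)$, and Lemma 2(a) gives $\hat\nu_i(E)=\nu_i(E)+o_P(1)$.

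For a large constant $M$, it follows that $f_i(\hat x)\ge\pi_i(\rho)-2\epsilon-o_P(1)$. The plan with $Q=0$ has rates zero and losses $\pi_i(\rho)$, which settles this case.

*Decomposing a bounded output.* On the event $\|\hat x\|\le M$, Lemma 2(a) gives

$$f_i(\hat x)=\nu_i\big(\rho(\beta-\langle\alpha,\hat x\rangle)\big)+o_P(1).\tag{8}$$

Fix a transcript for which Lemma 3 holds. Write $\hat x=\sum_k\eta_ke_k$ with $\eta_k\ge0$ and unit $e_k\in V_k$, omitting zero terms. Put $K_{i,k}=h_i(\nu_i,U_k)-h_i(\nu_i,U_{k-1})$, so that $\sum_kK_{i,k}\le H_i$. The chain rule, data processing and convexity show that, under $\nu_i$, every unit $e\in V_k$ satisfies

$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\langle e,\alpha\rangle\mid\mathcal S_{k-1})\,\big\|\,\mathcal N(0,1)\big)\le K_{i,k}.\tag{9}$$

We build a plan with consecutive intervals of lengths $\eta_k^2$. Let $\eta_kg_k$ be the Brownian increment on interval $k$. For Device $i$, first give the label its $\nu_i$-marginal, and let $S_0$ be its cell.

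Given $S_{k-1}$, we generate below a variable $Z_k$ with the $\nu_i$-law of $\langle e_k,\alpha\rangle$ given $S_{k-1}$. We then use a fresh part of the seed to draw $S_k\in\mathcal S_k$ from its $\nu_i$-law given $(S_{k-1},Z_k)$. If $\eta_k=0$, we draw $S_k$ given $S_{k-1}$ alone.

Each pair $(S_k,Z_k)$ then has the same law as under $\nu_i$, and $S_J$ determines the earlier cells. Applying (i) on both probability spaces gives

$$\Big|\mathbb E\rho\Big(\beta-\sum_k\eta_kZ_k\Big)-\nu_i\big(\rho(\beta-\langle\alpha,\hat x\rangle)\big)\Big|\le2JM\theta.\tag{10}$$

*Long intervals: $\eta_k>\gamma^{1/4}$.* Give the whole share to $o_k$. By (F1) and Brownian scaling, this device can make its increment exactly $\eta_kZ_k$. By (9), the energy is at most $K_{o_k,k}$.

Every other device uses no drift and takes $Z_k$ to be the increasing image of $g_k$. By (iii), $\mathbb E|Z_k-g_k|\le C_1\sqrt\gamma$. The sum of $\eta_k$ over long intervals is at most $M^2\gamma^{-1/4}$. These intervals therefore contribute at most $C_1M^2\gamma^{1/4}$ to $\mathbb E|X_i-\sum_k\eta_kZ_k|$.

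*Short intervals: $\eta_k\le\gamma^{1/4}$.* Every device takes $Z_k$ to be the increasing image of $g_k$. Let $a_i$ be the $\nu_i$-conditional mean of $\langle e_k,\alpha\rangle$ given $\mathcal S_{k-1}$. By (F2) and (9), the variables $Z_k-g_k-a_i(S_{k-1})$ are martingale differences with second moments at most $2K_{i,k}$. Their sum with weights $\eta_k$ has $L^2$ norm at most $\gamma^{1/4}\sqrt{2H}$. It thus suffices to reproduce the conditional means.

Put $\Gamma=\theta^{-1/5}$ and $\tilde a_i=a_i\mathbf 1\{|a_i|\le\Gamma\}$. If $\|\tilde a_i\|_2<1/\Gamma$, replace $\tilde a_i$ by zero. Norms here are taken under $\nu_i$. Since $\|a_i\|_2^2\le2H$, we have $\|a_i-\tilde a_i\|_1\le(2H+1)/\Gamma$.

For the devices with $\tilde a_i\ne0$, define

$$y_i=\frac{\nu_i(\tilde a_i\alpha_{V_k})}{\|\tilde a_i\|_2},\qquad s_i=\sum_j|\langle y_i,y_j\rangle|,\qquad\lambda_i=\frac{\|\tilde a_i\|_2^2}{s_i}.$$

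Set $\lambda_i=0$ for the others. We have $\langle y_i,e_k\rangle=\|\tilde a_i\|_2$. By (9), (F2) and Cauchy–Schwarz, $\|y_i\|^2\le2K_{i,k}$. By (ii), $|\langle y_i,y_j\rangle|\le\Gamma^4\theta=1/\Gamma$ for $j\ne i$. Hence $s_i\le2K_{i,k}+n/\Gamma$.

These shares are feasible by Selberg's inequality. Explicitly, with $c_i=\langle y_i,e_k\rangle/s_i$,

$$0\le\Big\|e_k-\sum_ic_iy_i\Big\|^2\le1-2\sum_ic_i\langle y_i,e_k\rangle+\sum_ic_i^2s_i=1-\sum_i\lambda_i.$$

Increase one share so that the sum is one. Use the constant control $v_i=\tilde a_i(S_{k-1})/(\eta_k\sqrt{\lambda_i})$, or zero if $\tilde a_i=0$. The increment is then $\eta_k(g_k+\tilde a_i(S_{k-1}))$, and the energy is at most $K_{i,k}+n/(2\Gamma)$.

*Collecting the errors.* Device $i$ has total energy at most $H_i+Jn/(2\Gamma)$, and

$$\mathbb E\Big|X_i-\sum_k\eta_kZ_k\Big|\le\big(C_1M^2+\sqrt{2H}\big)\gamma^{1/4}+\frac{J(2H+1)}\Gamma.\tag{11}$$

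Finally, restore the label law $\pi_i$. The alphabet is finite, so Lemma 2(a) with $\tau=0$ shows that this multiplies energy and loss by at most $1+o_P(1)$.

Choose $\gamma$ small, then $J$ by Lemma 3, and then $\theta$ small. By (5), (8), (10) and (11), the plan has rates at most $b_i/m_i+\epsilon$ and losses at most $f_i(\hat x)+\epsilon$, outside an event of probability $\epsilon+o(1)$. Since $\epsilon$ is arbitrary, the theorem follows. □

## V. Optimal Uplink Time

We now assume $d/N\to\infty$ and return to the two transmission schemes of [1].

### A. Time Sharing

One device transmits at a time, at rate $r_i$, so the uplink time is $\sum_ib_i/r_i$. For target losses $D=(D_1,\dots,D_n)$, put

$$T^*(D)=\min\Big\{\sum_im_iR_i/r_i:(R,D)\in\mathcal R\Big\}.$$

When finite, this is the optimal time. By Theorem 1, FL-SCS reaches losses $D_i+\epsilon$ in time $T^*(D)+\epsilon N$. Conversely, a protocol with losses at most $D_i+o_P(1)$ needs time $T^*(D)-o_P(N)$. This follows from Theorem 2 and the closedness of $\mathcal R$, after cutting the protocol off at $C_0N$ bits for a large $C_0$.

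When all $\pi_i$ are equal, let $R^{(1)}(D)$ be the least rate for loss $D$ in the region with $n=1$. It is the cost per sample when one device holds all the data.

**Corollary 1.** *If $\rho$ is convex and all $\pi_i$ are equal, then*

$$T^*(D,\dots,D)=\Big(\sum_i\sqrt{m_i/r_i}\Big)^2R^{(1)}(D).$$

*Proof.* Let $\kappa_i$ be proportional to $\sqrt{m_i/r_i}$, with sum one. Given a one-device control $v$ of rate $R$, take $\lambda_i=\kappa_i$ and $v_i=v/\sqrt{\kappa_i}$. The losses are unchanged and the rates are $R/\kappa_i$, which gives the upper bound.

Conversely, realize all controls of a plan on the same $(\beta,\omega,W)$, and set $v=\sum_i\kappa_i\sqrt{\lambda_i}v_i$. This one-device control has endpoint $\sum_i\kappa_iX_i$, and $v^2\le\sum_i\kappa_i^2v_i^2$ by Cauchy–Schwarz. Convexity of $\rho$ and passage to the closure give, on all of $\mathcal R$,

$$R^{(1)}\Big(\sum_i\kappa_iD_i\Big)\le\sum_i\kappa_i^2R_i.\tag{12}$$

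Multiplying by $(\sum_i\sqrt{m_i/r_i})^2$ gives the lower bound. □

For the Tukey loss we evaluate $T^*$ when the cutoff is small relative to the labels. The limit in $c$ is taken after the limit in $N$.

**Corollary 2.** *Let $\rho=\rho_c$. Suppose that each $\pi_i$ has finite variance and no atom at zero, and that $D_i\in(0,1]$. Then*

$$\lim_{c\to0}\frac{T^*(D)}{\log_2(1/c)}=\Big(\sum_i\sqrt{m_i(1-D_i)/r_i}\Big)^2.$$

*Proof.* For the upper bound, we may assume that some $D_i<1$. Fix $0<\epsilon<\min_iD_i$. Take $Q=1$ and constant shares proportional to $\sqrt{m_i(1-D_i)/r_i}$.

With probability $(1-D_i)/(1-\epsilon)$, decided by the seed, Device $i$ uses (F1) to make $X_i\sim\mathcal N(\beta,\epsilon c^2/3)$. Otherwise it uses no drift. Since $\rho_c(t)\le\min(1,3t^2/c^2)$, its loss is at most $D_i$. If $D_i<1$, its energy is

$$\frac{1-D_i}{(1-\epsilon)\lambda_i}\big(\ln(1/c)+O(1)\big).$$

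Sum with weights $m_i/(r_i\ln2)$, and let $c\to0$ and then $\epsilon\to0$.

For the lower bound, take any plan and any $\epsilon>0$. Choose $s>0$ with $\pi_i(|\beta|<s)\le\epsilon$ for all $i$. For Device $i$, define

$$Y_t=\beta-W_t-\int_0^t\sqrt{\lambda_i}\,v_i,\qquad\Lambda_i(t)=c^2+\int_t^Q(\lambda_i+\epsilon).$$

Apply Itô's formula to $Y_t^2/(2\Lambda_i(t))$ and complete the square in $v_i$. This gives

$$\frac12\int_0^Qv_i^2dt\ge\frac{\beta^2}{2\Lambda_i(0)}+\int_0^Q\frac{dt}{2\Lambda_i}-\frac{Y_Q^2}{2c^2}-\Xi,\qquad\Xi=\int_0^Q\frac Y{\Lambda_i}dW-\frac\epsilon2\int_0^Q\frac{Y^2}{\Lambda_i^2}dt.$$

The variable $e^{\epsilon\Xi}$ is a stochastic exponential, so $\mathbb Ee^{\epsilon\Xi}\le1$ and $\mathbb E\Xi_+\le1/\epsilon$. The event $\{|Y_Q|<c,\ |\beta|\ge s\}$ has probability at least $p_i=(1-D_i-\epsilon)_+$. Integrating over it gives

$$R_i\ln2+\frac12+\frac1\epsilon\ge p_i\Big(\frac{s^2}{2\Lambda_i(0)}+\int_0^Q\frac{dt}{2\Lambda_i}\Big).$$

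Put $\Lambda=\sum_i\Lambda_i=nc^2+(1+n\epsilon)(Q-t)$. For weights $u_i\ge0$, Cauchy–Schwarz gives $\sum_iu_ip_i/\Lambda_i\ge(\sum_i\sqrt{u_ip_i})^2/\Lambda$. Integrate $1/\Lambda$ and use $z\ge\ln z$ with $z=s^2/\Lambda(0)$. We obtain

$$\sum_iu_i\Big(R_i\ln2+\frac12+\frac1\epsilon\Big)\ge\frac{\big(\sum_i\sqrt{u_ip_i}\big)^2}{2(1+n\epsilon)}\ln\frac{s^2}{nc^2}.\tag{13}$$

For $nc^2<s^2$, this extends to all of $\mathcal R$. Take $u_i=m_i/r_i$, and let $c\to0$ and then $\epsilon\to0$. □

### B. Channel Sharing

When the devices share a capacity $C$, the least time for given messages is $\sum_ib_i/C$. The preceding results therefore apply with $r_i=C$. Suppose now that all devices have the same $m_i$ and $\pi_i$, and that only the average loss $D=\frac1n\sum_iD_i$ is prescribed.

For a convex loss, Corollary 1 and (12) with $\kappa_i=1/n$ show that the optimal cost is $nNR^{(1)}(D)$ bits. Splitting the data thus multiplies the cost by exactly $n$, and equal budgets are optimal.

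The Tukey loss behaves differently. Let $D=1-k/n$ for an integer $0<k<n$, and assume the label conditions of Corollary 2. As $c\to0$, the leading costs are as follows.

| Setting | Uplink bits |
|---|---|
| One device holds all the data | $(k/n)\,N\log_2(1/c)$ |
| $n$ devices, optimal budgets | $(k^2/n)\,N\log_2(1/c)$ |
| $n$ devices, equal budgets | $k\,N\log_2(1/c)$ |

The first row is Corollary 2 with one device.

For the second row, the lower bound is (13) with $u_i=N/n$, since $\sum_i\sqrt{p_i}\ge\sum_ip_i\ge k-n\epsilon$. The upper bound is Corollary 2 with target $\epsilon$ on $k$ devices and target $1-k\epsilon/(n-k)$ on the others, as $\epsilon\to0$.

For the third row, the lower bound is (13) with equal $R_i$ and $u_i=p_i$. The upper bound is the plan of Corollary 2 with equal targets.

An asymptotically optimal protocol therefore leaves $n-k$ of the identical devices almost silent. In [1], equal allocations follow from the symmetry of a convergence bound. For the training loss in this regime, they cost up to $n$ times the optimum.

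## VI. Conclusion

We determined the asymptotic tradeoff between uplink bits and training loss for federated robust regression with Gaussian features, without assuming convexity. When $d\gg N$, FL-SCS approaches this tradeoff at a cost independent of $d$, and no interactive protocol improves its leading constant.

The results concern a fixed number of devices and fixed target losses, and they do not address test error. The lower bound holds in every dimension under Assumption 2. We have not determined the optimal cost when $d$ is comparable to $N$, which includes the size simulated in [1].
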